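# On the Convergence of Constant-Step SGD to Local Minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient descent with a random start and a constant step size almost never converges to a strict saddle. For stochastic gradient descent (SGD), the known analogues need vanishing step sizes or noise that excites the unstable directions. Constant-step SGD has neither: it can converge only to points where every component gradient vanishes, and there the noise is multiplicative and can turn a saddle into an attractor. We prove that this does not happen for small steps. For coercive Morse–Bott finite sums with bounded gradient diversity, unmodified SGD with any sufficiently small constant step size converges almost surely, at a linear rate, to a local minimizer. We also give a dimension-free threshold. If the components are $L$-smooth and the gradient diversity is at most $\lambda$, saddles are avoided for step sizes up to order $1/(\sqrt\lambda L\log(\lambda/\delta))$, provided the step size has a relative random jitter $\delta$, which may be exponentially small. Without jitter, each saddle is unstable for all but an exponentially small fraction of the step sizes below order $1/(\sqrt\lambda L)$. An example shows that the threshold is optimal up to the logarithm.

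## 1 Introduction

Most learning problems are solved by applying SGD to a nonconvex finite sum

$$\textbf{(P)}\qquad \min_{w\in\mathbb R^d} f(w)=\sum_{j=1}^n q_jf_j(w),\qquad q_j>0,\quad \sum_jq_j=1 .$$

When the component gradients are bounded by a multiple of the full gradient, SGD drives the gradient to zero with a constant step size, at the rate of gradient descent [22, 24]. For gradient descent more is known: from a random start it avoids *strict saddles*, the critical points whose Hessian has a negative eigenvalue [14, 17]. We ask whether *constant-step SGD avoids strict saddles as well, and for which step sizes*. To our knowledge this has been open even for arbitrarily small constant steps.

Noise-driven escape arguments do not apply. Every index is drawn infinitely often, so any limit of constant-step SGD is a *common critical point* of all the $f_j$, and the noise vanishes there. Near such a point SGD is approximately a product of independent matrices $I-\eta\nabla^2f_j$. Stability is governed by the top Lyapunov exponent of this product, which can be negative even at a local maximum [27, 28].

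There are three difficulties. First, moment estimates bound a Lyapunov exponent from above, while we need a bound from below. The Hessians do not commute, and rare sequences of samples can rotate the unstable direction into a stable one. Second, saddles come in manifolds. The invariant subspaces of the Hessians can change discontinuously along a manifold, yet one step size must work at all of its points. Third, instability of the linearization must be transferred to the actual iterates, with no cone that every step preserves.

| Reference | Method | Step size | Additional mechanism |
|---|---|---|---|
| [14, 17], [16] | Gradient descent | Constant, time-varying | None |
| [18, 3, 15] | SGD | Vanishing | Exciting noise |
| [9, 21] | SGD | Tuned for a finite run | Injected noise |
| [19] | SGD, reshuffling | Vanishing | None |
| [6], [7] | Coordinate descent | Random, constant | Every step decreases $f$ |
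| **Theorem 4.4(i)** | **SGD** | **Every small constant** | **None** |
| **Theorem 4.4(ii)** | **SGD** | $O\big(1/(\sqrt\lambda L\log(\lambda/\delta))\big)$ | **Step-size jitter $\delta$** |

*Table 1: Saddle avoidance results. Ours assume a Morse–Bott critical set, which several earlier results do not need.*

### 1.1 Contributions

- We prove that unmodified SGD with a small constant step size avoids manifolds of strict saddles and converges linearly to a local minimizer.
- We prove a lower bound of order $\eta\gamma$ on the Lyapunov exponent at a saddle with smallest eigenvalue $-\gamma$. It holds for most constant step sizes and for all jittered step sizes below an explicit threshold. The threshold does not depend on $d$, $n$, $\gamma$ or any spectral gap.
- We show that step sizes of order $1/(\sqrt\lambda L)$ can make a local maximum attracting.

**Organization.** Section 2 covers related work. Section 3 gives the algorithm, the assumptions and informal statements. Section 4 states the formal results, and Section 5 lists what remains open. Proofs are in the appendix.

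**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\preceq$ for the semidefinite order, and $|F|$ for the Lebesgue measure of $F\subset\mathbb R$. The history before step $t$ is $\mathcal F_t$. Positive constants $c,C$ may change from line to line.

## 2 Additional Related Research

**Saddle avoidance.** The deterministic results rest on center-stable manifolds [14, 17], recently extended to non-autonomous systems with a common splitting [16]. Classical stochastic results assume noise bounded below in an unstable direction [18, 3, 15]. Qiu, Ma, Milzarek and Zhang [19] remove that assumption for vanishing step sizes. Closest to our setting are [6, 7], which treat randomized coordinate descent as a random dynamical system, with random step sizes in [6]. Each coordinate step decreases $f$, whereas an SGD step need not.

**Stability under multiplicative noise.** Ziyin et al. show that SGD can converge to local maxima [27], and identify the Lyapunov exponent as the stability criterion at saddles where the noise vanishes [28]. Attraction to invariant sets is studied in a diffusion model in [5]. Chemnitz and Engel [4] characterize the stability of interpolating minima by the sign of a Lyapunov exponent. We determine this sign at saddles with arbitrary noncommuting Hessians.

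**Random matrix products.** Kifer's example [12] shows that one rare matrix can destroy a positive exponent, and even continuity of the exponent is delicate [2, 1]. We use several ideas from this area. Lower bounds by subharmonicity are due to Herman [11] and were developed by Sorets and Spencer [23]. Averaging over a continuous parameter to exclude cancellations goes back to Wegner [25]. Our adapted seminorm is an observability Gramian, and its role resembles the choice of lattice in Ribet's lemma [20].

## 3 SGD with Non-Vanishing Step Sizes

### 3.1 Algorithm and assumptions

> **Algorithm 1: SGD$(\eta,\delta)$**, with $\eta>0$ and $\delta\in[0,1/2]$.
>
> Draw $w_0$ from a distribution with a density. For $t=0,1,\dots$, independently of the past:
> 1. Draw an index $j_t$ with probabilities $q=(q_1,\dots,q_n)$.
> 2. Draw an independent $\zeta_t$ uniformly from $[1-\delta,1]$, and set $\eta_t=\eta\zeta_t$.
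> 3. Set $w_{t+1}=w_t-\eta_t\nabla f_{j_t}(w_t)$.

The case $\delta=0$ is ordinary constant-step SGD. Mini-batches are covered by taking the batch averages as the components.

**Assumption 1 (Smoothness).** Each $f_j$ is $C^3$ and $\|\nabla^2f_j\|\le L$.

**Assumption 2 (Bounded gradient diversity).** For some $\lambda\ge1$ and all $w$,
$$\sum_jq_j\|\nabla f_j(w)\|^2\le\lambda\|\nabla f(w)\|^2 .$$

This is the strong growth condition of [22, 24]. Gradient diversity was introduced in [26], and we use the weighted form of [10]. Under Assumption 2 every critical point is common.

**Assumption 3 (Morse–Bott critical set).** Each connected component $S$ of the critical set is an embedded $C^2$ submanifold. For $p\in S$, the kernel of $\nabla^2f(p)$ is the tangent space $T_pS$, and the nonzero eigenvalues have modulus at least $\mu>0$.

This allows isolated nondegenerate critical points, as well as manifolds of minimizers or saddles.

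### 3.2 Constant step sizes

**Theorem 3.1 (Informal).** *If $f$ is coercive and Assumptions 1–3 hold, then for every sufficiently small $\eta$, SGD$(\eta,0)$ converges almost surely and linearly to a local minimizer.*

**Comparison to past work.** The analyses in [22, 24] give first-order stationarity for nonconvex $f$. Second-order guarantees under strong growth are obtained in [21] by adding Gaussian noise. Theorem 3.1 adds no noise and, unlike [19], does not decrease the step size.

### 3.3 The step-size threshold

**Theorem 3.2 (Informal).** *Under Assumptions 1–3, SGD$(\eta,\delta)$ with $\delta>0$ avoids strict saddles if $\eta\le c/(\sqrt\lambda L\log(\lambda/\delta))$. With $\eta=5/(\sqrt\lambda L)$ it can converge to a local maximum.*

**Remark 1.** The jitter can be as small as $\lambda\exp(-c/(\sqrt\lambda L\eta))$. For $\delta=1/2$, the admissible range contains the usual step size $c/(\lambda L)$ of the strong growth literature.

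## 4 Convergence Analysis

At a common critical point $p$, write $H_j=\nabla^2f_j(p)$ and $H=\sum_jq_jH_j$. The linearization of $T$ steps is

$$M_T=(I-\eta_{T-1}H_{j_{T-1}})\cdots(I-\eta_0H_{j_0}).$$

**Definition 1.** A subspace $V$ is *invariant* if $H_jV\subseteq V$ for all $j$. Its *Lyapunov exponent* is
$$\chi(V)=\lim_{T\to\infty}\tfrac1T\,\mathbb E\log\|M_T|_V\|.$$
A strict saddle $p$ is *repelling* if $\chi(V)>0$ for every invariant $V$ on which $H$ has a negative eigenvalue.

We first show that strict saddles are repelling, and then that repelling saddles are avoided.

### 4.1 Instability of the linearization

**Theorem 4.1.** *There is $\eta_*=\eta_*(d,q,L,\mu)>0$ with the following property. Let Assumption 1 hold, $\delta=0$ and $\eta\le\eta_*$. Let $p$ be a common critical point and a strict saddle, with every negative eigenvalue of $H$ at most $-\mu$. Then $p$ is repelling.*

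The bound $\eta_*$ does not depend on how close the $H_j$ are to having further invariant subspaces. This is what lets one step size serve a whole manifold.

**Theorem 4.2.** *Let Assumptions 1 and 2 hold and $\eta\le1/(2\sqrt\lambda L)$. Let $V$ be an invariant subspace at a critical point, on which the smallest eigenvalue of $H$ is $-\gamma<0$.*

*(a) The set of constant step sizes $\alpha\in[\eta/2,\eta]$ for which $\chi(V)<\gamma\alpha/2$ has measure at most*
$$9\eta\exp\Big(-\frac1{4\sqrt\lambda L\eta}\Big).$$

*(b) There is a universal $c_*>0$ such that, if $\delta>0$ and*
$$\eta\le\frac{c_*}{\sqrt\lambda L\log(\lambda/\delta)},\tag{1}$$
*then SGD$(\eta,\delta)$ has $\chi(V)\ge\gamma\eta/4$. In particular, every strict saddle is repelling.*

### 4.2 Convergence to local minimizers

**Theorem 4.3.** *Let Assumptions 1–3 hold and $\eta\le1/(2\sqrt\lambda L)$. If a component $S$ of the critical set consists of repelling strict saddles, then the probability that $w_t$ converges to a point of $S$ is zero.*

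**Theorem 4.4.** *Let Assumptions 1–3 hold and $\eta\le1/(2\sqrt\lambda L)$. Suppose that either (i) $\delta=0$ and $\eta\le\eta_*$, or (ii) $\delta>0$ and (1) holds. Then almost surely $w_t$ does not converge to a strict saddle.*

*If in addition $f$ is coercive and $\eta\le1/(\lambda L)$, then almost surely $w_t$ converges to a local minimizer $w_\infty$, and*
$$\sup_t\,e^{\eta\mu t/16}\|w_t-w_\infty\|<\infty .$$

**Remark 2.** The $H_j$ split $\mathbb R^d$ into at most $d$ irreducible subspaces, and every invariant subspace is isomorphic to a sum of some of them. So if $f$ has only $m$ strict saddles, Theorems 4.2(a) and 4.3 give avoidance for all constant step sizes in $[\eta/2,\eta]$ outside a set of measure $9md\,\eta\exp(-1/(4\sqrt\lambda L\eta))$.

**Remark 3.** Theorem 4.3 is local. Away from $S$, its proof needs only that each iterate has a density. This also holds for real-analytic losses, because the Jacobian determinant of a step then vanishes on a null set. Near a Morse–Bott manifold of common critical points, Assumption 2 holds automatically with $\lambda=4L^2/\mu^2$. The result therefore applies, for example, to the origin for $f_j(U,W)=\frac12\|UWx_j-y_j\|^2$ when $\sum_jq_jy_jx_j^\top$ is square and invertible.

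### 4.3 A lower bound

**Theorem 4.5.** *For all $\lambda\ge100$ and $L>0$ there is a coercive instance with $d=1$ and $n=2$ that satisfies Assumptions 1–3 and has the following property. For every $\delta\in[0,1/2]$ and $\eta\in[5/(\sqrt\lambda L),1/(2L)]$, SGD$(\eta,\delta)$ converges to a strict local maximum with probability at least $1/2$ from every start in a neighborhood of it.*

## 5 Conclusion and Future Directions

Constant-step SGD converges to local minimizers under bounded gradient diversity, without added noise. Three questions remain.

First, the constant $\eta_*$ is not explicit and depends on $d$ and $q$. We have not proved that the dimension-free threshold holds for *every* exactly constant step size. Second, a logarithm separates Theorems 4.2(b) and 4.5. Third, Theorem 4.2 covers all strict saddles, but our passage to the nonlinear iterates needs the Morse–Bott property.

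# Appendix

At a common critical point $p$, let $P$ be the orthogonal projector onto the negative eigenspaces of $H$, and let $H_+$ be the positive part of $H$. Define the seminorm

$$\rho(z)^2=\sum_{k=0}^{d^2-1}L^{-2k}\,\mathbb E\|PH_{j_k}\cdots H_{j_1}z\|^2,\tag{2}$$

where the indices are independent with law $q$. It measures how much of $z$ can be moved into the unstable directions by a short sequence of samples. We write $P(p)$, $\rho_p$ and $M_T(p)$ when the base point matters. All lemmas are proved in Appendix F.

## A Proof of Theorem 4.1

Constants in this section depend only on $d,q,L,\mu$. The first lemma says that the Hessians are uniformly bounded for $\rho$, however degenerate $\rho$ is.

**Lemma A.1.** *There are constants $\Lambda,C$ such that for all $z$:*

1. *$\|Pz\|\le\rho(z)\le d\|z\|$, and hence $\rho(Pz)\le d\rho(z)$.*
2. *$\rho(H_jz)\le\Lambda\rho(z)$ for all $j$.*
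3. *$C^{-1}\rho(z)\le\rho((I-\alpha H_j)z)\le C\rho(z)$ for $0\le\alpha\le1/(2L)$.*
4. *$\rho(e^{-sH}(I-P)z)\le C(1+s)^d\rho(z)$ for $s\ge0$.*

**Lemma A.2.** *If $\delta=0$, $\eta\le1/(2L)$ and $T\ge d^2$, then $\mathbb E\rho(M_Tz)\ge c\,\eta^{d^2}(1+\eta\mu)^T\rho(z)$.*

**Lemma A.3.** *Fix $s>0$, and let $\delta=0$ and $N=\lceil s/\eta\rceil$. For small $\eta$, with probability at least $1-Ce^{-c/\eta}$,*
$$\rho\big((M_N-e^{-sH})z\big)\le\rho(z)\quad\text{for all }z.\tag{3}$$
*The constants here may also depend on $s$.*

Put $b=1+C(1+s)^d$, with $C$ from Lemma A.1, and fix $s$ so large that $e^{\mu s}\ge32db$. Call a block of $N$ steps *good* if its product $M$ satisfies (3). Define the cone
$$\mathcal C=\{z:\ \|Pz\|\ge\rho(z)/(4d)>0\}.$$

**Step 1: One good block.** Let $\rho(z)>0$ and $u=\|e^{-sH}Pz\|\ge e^{\mu s}\|Pz\|$. For a good block,
$$\|PMz\|\ge u-\rho(z),\qquad\rho(Mz)\le du+b\rho(z).$$
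If $u\ge2b\rho(z)$, then $\|PMz\|\ge u/2$ and $\rho(Mz)\le2du$, so $Mz\in\mathcal C$. Otherwise $\rho(Mz)\le3db\rho(z)$. For $z\in\mathcal C$ we have $u\ge8b\rho(z)$. We conclude that:

- a good block maps $\mathcal C$ into $\mathcal C$ and multiplies $\rho$ there by at least $4$;
- a good block that ends outside $\mathcal C$ multiplies $\rho$ by at most $3db$.

**Step 2: Entering the cone.** For small $\eta$ we have $(1+\eta\mu)^N\ge e^{\mu s}/2\ge16db$. By Lemma A.2, we can choose $k=\lceil C\log(1/\eta)\rceil$ so that
$$\mathbb E\rho(M_{kN}z)\ge2(3db)^k\rho(z).$$
We always have $\rho(M_{kN}z)\le(1+\eta\Lambda)^{kN}\rho(z)\le\eta^{-C_1}\rho(z)$ for a constant $C_1$. Hence $\rho(M_{kN}z)>(3db)^k\rho(z)$ with probability at least $\eta^{-C_1}$. If all $k$ blocks are good, Step 1 then forces $M_{kN}z\in\mathcal C$.

Some block among the $k$ is bad with probability at most $\epsilon=Cke^{-c/\eta}$. So for small $\eta$, every $z$ with $\rho(z)>0$ satisfies $M_{kN}z\in\mathcal C$ with probability at least $\eta^{C_1}/2$.

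**Step 3: Long-run growth.** Let $v\in V$ be an eigenvector of $H$ with a negative eigenvalue. Then $v\in\mathcal C$. Let $o_i$ be the probability that $M_{ikN}v\notin\mathcal C$. Steps 1 and 2 give
$$o_0=0,\qquad o_{i+1}\le(1-\eta^{C_1}/2)\,o_i+\epsilon .$$
Thus $o_i\le2\epsilon\eta^{-C_1}$, which tends to zero with $\eta$.

A group of $k$ good blocks that starts in $\mathcal C$ increases $\log\rho$ by at least $k\log4$. Any group decreases it by at most $Ck$, since one step multiplies $\rho$ by at least $1-\eta\Lambda$. For small $\eta$, the expected increase per group is therefore at least $k$. As $\rho\le d\|\cdot\|$, this gives $\chi(V)>0$. ∎

## B Proof of Theorem 4.2

We treat the step size as a complex variable. Gradient diversity gives an upper bound on the growth that is nearly attained at step size zero. Subharmonicity then shows that it is nearly attained at most real step sizes.

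**Lemma B.1.** *Let Assumptions 1 and 2 hold at a critical point. On any invariant subspace:*

1. *If $H\succeq-\gamma I$, $\sigma^2=\min\{2\lambda\gamma^2,\sqrt\lambda L\gamma\}$, and $z\in\mathbb C$ satisfies $\sqrt\lambda L|z|^2\le2\operatorname{Re}z$, then for complex vectors $x$,*
$$\sum_jq_j\|(I-zH_j)x\|^2\le(1+2\gamma\operatorname{Re}z+\sigma^2|z|^2)\|x\|^2 .$$
2. *If $0<\alpha\le1/(\sqrt\lambda L)$, then for real vectors $x$,*
$$\sum_jq_j\|(I-\alpha H_j)x\|^2\le\|x\|^2-\alpha\,x^\top H_+x+3\alpha L\|Px\|^2 .$$

**Lemma B.2.** *Let $g\ge0$ be superharmonic on the disc $D=\{|z-\eta|<\eta\}$, with $g(x)/x\to\ell>0$ as $x\downarrow0$. Then for $m>0$,*
$$|\{\alpha\in[\eta/2,\eta]:g(\alpha)>m\}|\le9\eta\,e^{-m/(\ell\eta)} .$$

**Lemma B.3.** *Let $\zeta$ be uniform on $[1-\delta,1]$ with $\delta>0$, and let $(1-\beta)\eta\le\alpha\le\eta$ with $\beta\le1/2$. Then for every real $r$,*
$$\big|\mathbb E\log|\eta\zeta-r|-\mathbb E\log|\alpha\zeta-r|\big|\le8\sqrt{\beta/\delta}.$$

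Restrict all matrices to $V$. Let $v$ be a unit vector with $Hv=-\gamma v$, put $\bar\zeta=1-\delta/2$, and define
$$u_T(z)=\frac1T\,\mathbb E\log\Big|v^\top(I-z\zeta_{T-1}H_{j_{T-1}})\cdots(I-z\zeta_0H_{j_0})v\Big| .$$
This is an average of log-moduli of polynomials with bounded coefficients, so it is subharmonic.

On $D$ we have $|z|^2<2\eta\operatorname{Re}z$, so Lemma B.1(1) applies to each $z\zeta_t$. Jensen's inequality gives
$$u_T(z)\le\bar\zeta\big(\gamma\operatorname{Re}z+\sigma^2|z|^2/2\big)\le\bar\zeta(\gamma+\sigma^2\eta)\operatorname{Re}z .$$
Hence $g(z)=\bar\zeta(\gamma+\sigma^2\eta)\operatorname{Re}z-u_T(z)$ is nonnegative and superharmonic on $D$. For fixed $T$, expansion at zero gives $u_T(x)=\bar\zeta\gamma x+O(x^2)$, so $g(x)/x\to\bar\zeta\sigma^2\eta$.

Apply Lemma B.2 with $m=\bar\zeta\gamma\eta/4$. For every $T$,
$$\big|\{\alpha\in[\eta/2,\eta]:u_T(\alpha)<\bar\zeta\gamma\alpha/2\}\big|\le9\eta e^{-a/4},\qquad a=\frac{\gamma}{\sigma^2\eta}=\max\Big\{\frac1{2\lambda\gamma\eta},\frac1{\sqrt\lambda L\eta}\Big\}.\tag{4}$$

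**Part (a).** Take $\delta=0$. At step size $\alpha$ we have $\chi(V)\ge\limsup_Tu_T(\alpha)$. So if $\chi(V)<\gamma\alpha/2$, then $\alpha$ lies in the set in (4) for all large $T$. Fatou's lemma gives the claim.

**Part (b).** Let $\beta=10e^{-a/4}$. Condition (1) gives $a\ge\log(\lambda/\delta)/c_*$, and $\lambda/\delta\ge2$. For a small universal $c_*$, it follows that
$$\beta\le\frac16,\qquad8\sqrt{\beta/\delta}\le\frac1{32\lambda a}\le\frac{\gamma\eta}{16}.$$
By (4), some $\alpha\in[(1-\beta)\eta,\eta]$ satisfies $u_T(\alpha)\ge\bar\zeta\gamma\alpha/2\ge5\gamma\eta/16$.

The scalar inside $u_T$ is an affine function of each step size when the other step sizes and the indices are fixed. Replace $\alpha\zeta_t$ by $\eta\zeta_t$, one $t$ at a time. By Lemma B.3, each replacement changes the expected logarithm by at most $\gamma\eta/16$. Thus $u_T(\eta)\ge\gamma\eta/4$ for all $T$, and $\chi(V)\ge\gamma\eta/4$. ∎

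## C Proof of Theorem 4.3

Fix a compact $K\subset S$. Let $\mathcal G$ be the event that $w_t$ converges to a point of the interior of $K$ relative to $S$. Countably many such interiors cover $S$, so it suffices to show $\mathbb P(\mathcal G)=0$. Constants may now depend on the instance, $K$, $\eta$ and $\delta$.

Let $\pi$ be the nearest-point projection onto $S$, which is Lipschitz near $K$. Put
$$y_t=w_t-\pi(w_t),\qquad\theta=\sqrt{\mu/(8L)},\qquad\kappa=\eta\mu/16 .$$

**Lemma C.1.** *If $p=\pi(w_t)\in K$ and $\|y_t\|$ is small, then $\|\nabla f(w_t)\|\ge\mu\|y_t\|/2$, and*
$$\pi(w_{t+1})=p+O(\|y_t\|^2),\qquad y_{t+1}=(I-\eta_tH_{j_t}(p))y_t+O(\|y_t\|^2).$$
*This holds for every component $S$ of the critical set.*

The next lemma turns positive exponents into expansion that is uniform over $K$ and over directions.

**Lemma C.2.** *There is $N$ such that $\mathbb E\log\rho_p(M_N(p)z)\ge\log\rho_p(z)+2$ whenever $p\in K$ and $\rho_p(z)>0$.*

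It implies that two nearby trajectories are unlikely to stay together.

**Lemma C.3.** *The following holds for small $r>0$. Run two trajectories with the same indices and step sizes from points $w_0\ne w_0'$ that satisfy*
$$\|P(\pi(w_0))(w_0'-w_0)\|\ge\theta\|w_0'-w_0\| .$$
*Then the event*
$$\mathcal E=\{\pi(w_t)\in K,\ \ \|y_t\|\le re^{-\kappa t},\ \ \|w_t'-w_t\|\le r\ \text{ for all }t\}$$
*has probability at most $1/4$.*

Fix such an $r$.

**Step 1: Convergent trajectories leave the unstable cone.** Let $C_t$ be the event that $\pi(w_t)\in K$, $0<\|y_t\|\le r/2$ and $\|P(\pi(w_t))y_t\|\ge\theta\|y_t\|$. Let $G_m$ be the event that the iterates from time $m$ on form a set of diameter at most $r/2$.

Apply Lemma C.3 to the constant trajectory at $\pi(w_t)$ and the trajectory from $w_t$. It gives $\mathbb P(G_m\mid\mathcal F_t)\le1/4$ on $C_t$, for $t\ge m$. By Lévy's zero–one law, $\mathbb P(G_m\mid\mathcal F_t)\to1$ almost surely on $G_m$. Since $\mathcal G\subseteq\bigcup_mG_m$, almost surely on $\mathcal G$ only finitely many $C_t$ occur.

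**Step 2: Convergence is then linear.** Suppose $\pi(w_t)\in K$, $\|y_t\|$ is small and $\|Py_t\|\le\theta\|y_t\|$. Since $y_t\perp\ker H$, we have $y_t^\top H_+y_t\ge\mu(1-\theta^2)\|y_t\|^2$. Also $\mu(1-\theta^2)-3L\theta^2\ge\mu/2$ and $\mathbb E\eta_t\ge3\eta/4$. Lemmas B.1(2) and C.1 give
$$\mathbb E[\|y_{t+1}\|^2\mid\mathcal F_t]\le\big(1-\tfrac38\eta\mu+O(\|y_t\|)\big)\|y_t\|^2\le e^{-2\kappa}\|y_t\|^2 .$$
Start the process $e^{2\kappa t}\|y_t\|^2$ at any fixed time, and set it to zero once one of the three conditions fails. It is a nonnegative supermartingale, so it is almost surely bounded. By Step 1,
$$\sup_t e^{\kappa t}\operatorname{dist}(w_t,S)<\infty\quad\text{almost surely on }\mathcal G.\tag{5}$$

**Step 3: Linear convergence requires a null set.** Call a trajectory *trapped* if $\pi(w_t)\in K$, $\|y_t\|\le re^{-\kappa t}$ and $\|w_t-w_0\|\le r/3$ for all $t$. Let $h(w)$ be the probability of being trapped from $w_0=w$, and let $Z$ be the Borel set $\{h\ge3/4\}$.

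Given $w^*\in Z$, pick a unit vector $v$ in the range of $P(\pi(w^*))$. Take a ball around $w^*$, of diameter at most $r/3$, on which $\|P(\pi(w))v\|\ge\theta$. If two points of $Z$ in this ball differed by a nonzero multiple of $v$, both would be trapped with probability at least $1/2$, contradicting Lemma C.3. By Fubini's theorem, $Z$ is Lebesgue null.

Each update map is a diffeomorphism, because $\eta L\le1/2$. So every $w_t$ has a density, and almost surely no $w_t$ lies in $Z$.

Let $G_m'$ be the event that the trajectory restarted at time $t$ is trapped for every $t\ge m$. For $t\ge m$,
$$\mathbb P(G_m'\mid\mathcal F_t)\le h(w_t)<3/4\quad\text{almost surely},$$
so Lévy's law gives $\mathbb P(G_m')=0$. By (5), $\mathcal G\subseteq\bigcup_mG_m'$ up to a null event. ∎

## D Proof of Theorem 4.4

By Lemma C.1, each component is relatively open in the critical set, so there are countably many components. The number of negative eigenvalues is constant on each. The first claim now follows from Theorem 4.3, combined with Theorem 4.1 in case (i) and Theorem 4.2(b) in case (ii).

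For the second claim, we absorb the second-order term by the diversity bound, as in [24, 10]:
$$\mathbb E[f(w_{t+1})\mid\mathcal F_t]\le f(w_t)-\mathbb E\big[\eta_t-\tfrac12\lambda L\eta_t^2\big]\|\nabla f(w_t)\|^2\le f(w_t)-\tfrac\eta4\|\nabla f(w_t)\|^2 .$$
Conditioning on $w_0$, we see that almost surely $f(w_t)$ converges and $\sum_t\|\nabla f(w_t)\|^2<\infty$.

The iterates are bounded by coercivity, and $w_{t+1}-w_t\to0$ by Assumption 2. Their limit set is therefore connected and lies in one component $S$. This component is compact, since $f$ is constant on it.

Lemma C.1 shows that the tail of $\sum_t\|y_t\|^2$ is finite, and then that $\pi(w_t)$ converges. So $w_t\to w_\infty\in S$. By the first claim, $P=0$ on $S$ almost surely. Taylor expansion in the normal directions shows that $w_\infty$ is a local minimizer.

Finally, Step 2 of Appendix C applies with $K=S$ and $P=0$, and gives $\|y_t\|=O(e^{-\kappa t})$. Lemma C.1 then gives $\|\pi(w_t)-w_\infty\|=O(e^{-2\kappa t})$. ∎

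## E Proof of Theorem 4.5

Let $\nu=\sqrt{\lambda-1}$ and $\gamma=L/(1+\nu)$. Define
$$f(w)=\gamma\big(w^2/2-2\sqrt{1+w^2}\big),\qquad f_{1,2}=(1\pm\nu)f,\qquad q_1=q_2=\tfrac12 .$$
Then $f$ is coercive and $|f''|\le\gamma$. Its critical points are $0$ and $\pm\sqrt3$, with second derivatives $-\gamma$ and $3\gamma/4$. Assumption 2 holds with equality.

Near zero, a step multiplies $w$ by $1+\eta_t\gamma(1\pm\nu)+O(w^2)$, and the leading factors lie in $[1/2,3/2]$. Their product is less than $1$ exactly when $\eta_t>2/((\nu-1)L)$. This holds because $\eta_t\ge2.5/(\sqrt\lambda L)$ and $\nu-1>0.8\sqrt\lambda$.

The logarithm $X_t$ of the leading factor thus has mean $-2\epsilon<0$. Choose $r$ so that the remainder changes this logarithm by at most $\epsilon$ when $|w|\le r$. The sums $\sum_{t<T}(X_t+\epsilon)$ tend to $-\infty$, and with probability at least $1/2$ they all stay below some $B\ge0$. On that event, every trajectory with $|w_0|\le re^{-B}$ stays in $[-r,r]$ and converges to zero. ∎

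## F Proof of Omitted Lemmas

We use two published results.

**Fact 1** (Furstenberg and Kifer [8, Theorem 3.9]). *Let $M_t$ be a product of i.i.d. invertible matrices with bounded norms and bounded inverses. There are subspaces $\mathbb R^m=L_0\supsetneq\dots\supsetneq L_k\supsetneq L_{k+1}=\{0\}$, invariant under almost every factor, and numbers $\beta_0>\dots>\beta_k$, such that $t^{-1}\log\|M_tz\|\to\beta_i$ almost surely for each $z\in L_i\setminus L_{i+1}$.*

**Fact 2** ([13, Section 7]). *If two $n$-tuples of real $m\times m$ matrices give the same trace to every word, then the two representations have isomorphic composition factors.*

### F.1 Proof of Lemma A.1

Let $\mathcal T(X)=L^{-2}\sum_jq_jH_jXH_j$ and $\Sigma=\sum_{k<d^2}\mathcal T^k(P)$, so that $\rho(z)^2=z^\top\Sigma z$. Part 1 follows from $0\preceq\mathcal T^k(P)\preceq I$.

The map $\mathcal T$ acts on a space of dimension $d^2$ and has norm at most one. The coefficients of its characteristic polynomial are therefore at most $2^{d^2}$ in modulus. By the Cayley–Hamilton theorem, $\mathcal T^{d^2}(P)\preceq2^{d^2}\Sigma$. Hence $\mathcal T(\Sigma)\preceq(1+2^{d^2})\Sigma$. This gives part 2 with $\Lambda^2=L^2(1+2^{d^2})/\min_jq_j$.

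The upper bound in part 3 follows from part 2. The matrix $A=I-\alpha H_j$ has spectrum in $[1/2,3/2]$. By Cayley–Hamilton, $A^{-1}$ is a polynomial in $A$ of degree less than $d$ with bounded coefficients, which gives the lower bound.

For part 4, let $h_0,h_1,\dots\in[0,L]$ be the distinct nonnegative eigenvalues of $H$. Newton interpolation gives
$$e^{-sH}(I-P)=\sum_kc_k\prod_{i<k}(H-h_iI)\,(I-P),$$
with at most $d$ terms. The divided differences satisfy $|c_k|\le s^k/k!$. Now apply parts 1 and 2. ∎

### F.2 Proof of Lemma A.2

By (2), some word of length $k<d^2$ satisfies $\|PH_{j_k}\cdots H_{j_1}z\|\ge L^k\rho(z)/d$. Write $\eta H_j=I-A_j$ and expand the product into $2^k$ terms. One of them is, up to sign, a product $W$ of $m\le k$ matrices $A_j$ with
$$\|PWz\|\ge(\eta L/2)^{d^2}\rho(z)/d .$$
With probability at least $(\min_jq_j)^{d^2}$, the first $m$ steps produce $W$. Given this event, the mean of $PM_Tz$ is $(I-\eta H)^{T-m}PWz$. Its norm is at least $(1+\eta\mu)^{T-m}\|PWz\|$. Jensen's inequality and $\rho\ge\|P\cdot\|$ finish the proof. ∎

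### F.3 Proof of Lemma A.3

Use the operator seminorm induced by $\rho$. It is submultiplicative on the algebra generated by the $H_j$, and each $H_j$ has seminorm at most $\Lambda$.

Split the block into $m$ runs whose lengths differ by at most one. For fixed $m$, Hoeffding's inequality shows that, with probability at least $1-Ce^{-c/\eta}$, every index $j$ has frequency within $1/m$ of $q_j$ in every run.

On this event, first-order expansion shows that the product over a run differs from $e^{-sH/m}$ by at most $C'(m^{-2}+\eta)$. Telescoping bounds the seminorm of $M_N-e^{-sH}$ by $C''(1/m+m\eta)$. Here $C'$ and $C''$ do not depend on $m$. Choose $m$ large and then $\eta$ small. ∎

### F.4 Proof of Lemma B.1

Let $Q=\sum_jq_jH_j^2$. Apply Assumption 2 at $p+\epsilon x$ and let $\epsilon\to0$. This gives $Q\preceq\lambda H^2$. We also have $Q\preceq L^2I$.

Split $x=x_1+x_2$ with $x_1=L^2(\lambda H^2+L^2I)^{-1}x$. Then
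$$x^*Qx\le2\lambda\|Hx_1\|^2+2L^2\|x_2\|^2=x^*\psi(H)x,$$
where
$$\psi(h)=\frac{2\lambda L^2h^2}{\lambda h^2+L^2}\le\min\{2\lambda h^2,\sqrt\lambda L|h|\}.$$
Consequently,
$$\sum_jq_j\|(I-zH_j)x\|^2\le x^*\big(I-2(\operatorname{Re}z)H+|z|^2\psi(H)\big)x .$$

In part 1, the eigenvalue of the right-hand matrix that corresponds to $h$ is at most $1$ for $h\ge0$. It is at most $1+2\gamma\operatorname{Re}z+\sigma^2|z|^2$ for $-\gamma\le h<0$. In part 2, it is at most $1-\alpha h$ for $h\ge0$, and at most $1+3\alpha L$ for $h<0$. ∎

### F.5 Proof of Lemma B.2

Let $F$ be a compact subset of the set in question, with $|F|>0$. The Green function of $D$ with pole $\alpha\in[\eta/2,\eta]$ is
$$G(z,\alpha)=\log\Big|\frac{z+\alpha-\alpha z/\eta}{z-\alpha}\Big|\le\log\frac{3\eta}{2|z-\alpha|}.$$
Let $U(z)=|F|^{-1}\int_FG(z,\alpha)\,d\alpha$. This function is continuous, harmonic off $F$, and zero on $\partial D$. Comparing $F$ with an interval of the same length centered at $\operatorname{Re}z$ gives
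$$U\le B:=\log(3e\eta/|F|).$$

The function $g-(m/B)U$ is lower semicontinuous on $D$ and superharmonic on $D\setminus F$. It is nonnegative on $F$ and has nonnegative lower limits on $\partial D$. By the minimum principle, it is nonnegative on $D$.

As $x\downarrow0$, we have $G(x,\alpha)/x\to2/\alpha-1/\eta\ge1/\eta$, uniformly in $\alpha$. Hence $\ell\ge m/(B\eta)$, that is, $|F|\le3e\eta\,e^{-m/(\ell\eta)}$. Take the supremum over $F$. ∎

### F.6 Proof of Lemma B.3

Since $\log(1+t)\le\sqrt t$, nonzero reals $x,x'$ satisfy
$$\big|\log|x|-\log|x'|\big|\le|x-x'|^{1/2}\big(|x|^{-1/2}+|x'|^{-1/2}\big).$$
Take $x=\eta\zeta-r$ and $x'=\alpha\zeta-r$, so that $|x-x'|\le\beta\eta$. Each is uniform on an interval of length at least $\delta\eta/2$. Hence $\mathbb E|x|^{-1/2}$ and $\mathbb E|x'|^{-1/2}$ are at most $4/\sqrt{\delta\eta}$. ∎

### F.7 Proof of Lemma C.1

We have $\nabla f_j(w_t)=H_jy_t+O(\|y_t\|^2)$ and $\|Hy_t\|\ge\mu\|y_t\|$, which gives the first claim.

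Since $\nabla f_j$ vanishes on $S$, the matrix $H_j$ annihilates $T_pS$. By symmetry it maps into the normal space. Thus $z=(I-\eta_tH_{j_t})y_t$ is normal to $S$ at $p$, and $\pi(p+z)=p$. The other claims follow from $w_{t+1}=p+z+O(\|y_t\|^2)$ and the Lipschitz property of $\pi$. ∎

### F.8 Proof of Lemma C.2

Suppose that for every $N$ the inequality fails at some $p_N\in K$ and $z_N$.

**Step 1: A limiting family.** By Lemma A.1, $\ker\rho_{p_N}$ is invariant. By symmetry, so is its orthogonal complement $V_N$, and we may take $z_N\in V_N$. In a $\rho_{p_N}$-orthonormal basis of $V_N$, the matrices of $H_j(p_N)$ and $P(p_N)$ are uniformly bounded.

Pass to a subsequence along which $\dim V_N=m$, $p_N\to p$, $V_N\to V$, and these matrices converge to $B_j$ and $\Pi$. The subspace $V$ is invariant at $p$. The limit has four properties.

1. The matrices $I-\eta_tB_j$ have bounded inverses, by Lemma A.1(3).
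2. The matrix $\Pi$ is the spectral projector of $B=\sum_jq_jB_j$ onto its negative eigenvalues. This follows from the Riesz integral, since no eigenvalue lies in $(-\mu,0)$ along the sequence.
3. For all $z\in\mathbb R^m$, we have $\|z\|^2\le\sum_{k<d^2}L^{-2k}\mathbb E\|\Pi B_{j_k}\cdots B_{j_1}z\|^2$. This is the limit of (2) combined with $\|Px\|\le\rho(Px)$.
4. Every word in the $B_j$ has the same trace as the corresponding word in the $H_j(p)|_V$, since traces do not depend on the basis.

By properties 2 and 3, $B$ has a negative eigenvalue on every nonzero subspace invariant under all the $B_j$.

**Step 2: A subspace without growth.** In the same bases, let $\nu_N$ be the average over $t<N$ of the laws of the direction of $M_t(p_N)z_N$. The expected one-step increment of the log-norm under $\nu_N$ is less than $2/N$.

Any weak limit $\nu$ of the $\nu_N$ is stationary for the action of $I-\eta_tB_{j_t}$ on the sphere, and its expected increment is at most zero. By stationarity and bounded convergence, this increment is the $\nu$-average of the growth rates in Fact 1. So the smallest rate satisfies $\beta_k\le0$, and the invariant subspace $L_k$ has Lyapunov exponent at most zero.

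**Step 3: Contradiction.** By Step 1, $B$ has a negative eigenvalue on some composition factor of $L_k$. That factor has exponent at most zero.

The symmetric family $H_j(p)|_V$ is completely reducible. By property 4 and Fact 2, the factor is therefore isomorphic to an invariant subspace at $p$. Isomorphisms preserve eigenvalues and exponents, so $p$ is not repelling. This is a contradiction. ∎

### F.9 Proof of Lemma C.3

We may assume that the conditions defining $\mathcal E$ hold at time zero. Take $N$ from Lemma C.2, and let the index $k$ refer to time $kN$. Put
$$\Delta_k=w_k'-w_k,\qquad p_k=\pi(w_k),\qquad\rho_k=\rho_{p_k}(\Delta_k),\qquad X_k=\log(\rho_k/\rho_0).$$
Let $\tau$ be the first $k$ at which a condition defining $\mathcal E$ fails, or at which
$$(\|y_k\|+\|\Delta_k\|)\,\|\Delta_k\|>c_0\rho_k.\tag{6}$$
The small constant $c_0$ is chosen below. No constant in this proof depends on $r$ or on the starting points. Since $\rho_0\ge\theta\|\Delta_0\|$, we have $\tau\ge1$ for small $r$.

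**Step 1: Drift before $\tau$.** Let $k<\tau$, and let $M$ be the linearization of the next $N$ steps at the fixed point $p_k$. Taylor expansion gives
$$\Delta_{k+1}=M\Delta_k+O\big((\|y_k\|+\|\Delta_k\|)\|\Delta_k\|\big)=M\Delta_k+O(c_0\rho_k),\qquad p_{k+1}=p_k+O(\|y_k\|).$$
The maps $H_j$ and $P$ are Lipschitz on $S$ near $K$, so $|\rho_p(z)-\rho_{p'}(z)|\le C\|p-p'\|\|z\|$. Therefore
$$\rho_{k+1}=\rho_{p_k}(M\Delta_k)+O(c_0\rho_k).$$
By Lemmas A.1(3) and C.2, we can fix $c_0$ and $b$ such that, for $k<\tau$,
$$|X_{k+1}-X_k|\le b,\qquad\mathbb E_k[X_{k+1}-X_k]\ge1,\tag{7}$$
where $\mathbb E_k$ conditions on the history up to time $kN$.

Lemmas B.1(2) and A.1 give $\mathbb E_k\|M\Delta_k\|^2\le\|\Delta_k\|^2+C\rho_k^2$. Hence
$$\mathbb E_k\|\Delta_{k+1}\|\le\|\Delta_k\|+C\rho_k.\tag{8}$$
Since $\rho_k\le dr$ before $\tau$, (7) implies that $\tau<\infty$ almost surely.

**Step 2: The two norms stay comparable.** Let $J=\lfloor\max_{k\le\tau}X_k\rfloor$ and $R=\|\Delta_\tau\|/\rho_\tau$. We claim that
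$$\mathbb P(J=i,\ R\ge a)\le Ca^{-c}\qquad\text{for all }i\ge0,\ a>0.\tag{9}$$

Let $t_i$ be the first $k\le\tau$ with $X_k\ge i$, or $\infty$ if there is none. Put $\tau'=\min\{\tau,t_{i+1}\}$. By (7) and Jensen's inequality, $\mathbb E_k\rho_{k+1}\ge e\rho_k$ for $k<\tau$. Summing up to $\tau'$ gives
$$(e-1)\,\mathbb E\sum_{k<\tau'}\rho_k\le e^{i+1+b}\rho_0 .$$
By (8), $\mathbb E\|\Delta_{\tau'}\|\le Ce^i\rho_0$. On $\{J=i\}$ we have $\tau'=\tau$, so Markov's inequality gives
$$\mathbb P\big(J=i,\ \|\Delta_\tau\|\ge\sqrt a\,e^i\rho_0\big)\le C/\sqrt a .$$

By (7), the process $e^{-\beta X_k}$ stopped at $\tau$ is a supermartingale for a small constant $\beta>0$. Starting it at $t_i$ gives
$$\mathbb P\big(J=i,\ \rho_\tau\le e^i\rho_0/\sqrt a\big)\le a^{-\beta/2}.$$
These two bounds prove (9).

**Step 3: Summing over levels.** On $\mathcal E$, inequality (6) holds at $\tau$. On $\mathcal E\cap\{J=i\}$ we also have $\tau\ge i/b$, $e^i\rho_0\le dr$ and $\rho_\tau\le e^{i+1}\rho_0$. Thus
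$$c_0<R\big(re^{-\kappa i/b}+Re^{i+1}\rho_0\big),$$
which implies
$$R\ge c\min\big\{e^{\kappa i/b}/r,\ (e^i\rho_0)^{-1/2}\big\}.$$
By (9),
$$\mathbb P(\mathcal E)\le C\sum_{i\ge0}\big(re^{-\kappa i/b}\big)^c+C\sum_{i:\,e^i\rho_0\le dr}(e^i\rho_0)^{c/2}\le Cr^{c/2}.$$
This is at most $1/4$ for small $r$. ∎
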